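# On the Limits of Leveraging Structural Information: A Sharp Law in the Cycle Structure of the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In grey-box reinforcement learning, the transition probabilities are known functions of unknown structural parameters. Shen et al. bound the number of observations needed per parameter by a quantity of order $\beta^4/\epsilon^2$, where $\beta$ is the effective horizon. Their assumptions also reveal which transitions are possible, and we determine how much this graph is worth. Consider $S$ states and cycles nested at most $r$ deep, with at most $\nu$ disjoint ones at each level. For fixed $r$, we prove that the worst-case sample complexity has order $\beta^2\kappa^2/\epsilon^2$, where

$$\kappa=\min\Big\{S,\ \sqrt\beta,\ \kappa_0\log^{2r/3}\big(e+\beta/\kappa_0^2\big)\Big\},\qquad \kappa_0=(\nu^{2r}S)^{1/3}.$$

Planning over the learned model attains this rate, and a one-parameter example shows that no algorithm does better. The bounds match including the logarithm. Over a wide range of horizons, each level of nesting costs a factor of order $(\nu\log\beta)^{4/3}$.

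## I. INTRODUCTION

A designer often knows how a system is wired without knowing its rates. Shen, Kuwaranancharoen, Ayoub, Mercati and Sundaram [1] model this as a Markov decision process (MDP) whose kernel is a known function of structural parameters. They estimate the parameters and plan in the resulting MDP. With $n$ observations of each parameter, their error bound for the optimal Q function contains the term $\gamma\beta^2L\sigma_{\boldsymbol\mu}/\sqrt n$. Here $\sigma_{\boldsymbol\mu}$ measures observation noise, and $L$ is a Lipschitz constant measured relative to each transition probability.

This relative condition fixes the support of the kernel, so the transition graph is available before any data are collected. The bound in [1] does not use it. Our aim is to *find the best error bound that follows from the size and cycle structure of this graph, and to construct an example that attains it*.

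### Related Work

For tabular MDPs, the total variance method of [2] leads to about $\beta^3/\epsilon^2$ samples per state-action pair. This rate holds for policies at all accuracies [3] and has recently been settled up to constants [4]. Regret bounds for systems driven by shared exogenous inputs appear in [5]. In the present setting, the total variance method gives the term $\sqrt\beta$ in $\kappa$.

A second line of work concerns entrywise relative perturbations. Their effect on stationary distributions [6] and normalized discounted values [7] is amplified by at most a factor of order $S$, which is another term in $\kappa$. The finer bounds of [8] depend on numerical hitting probabilities, which the graph does not determine.

A third line concerns processes without cycles. Paterson et al. [9] obtained a cube-root law for moving mass along a line by comparing the second moment with the mean distance between two independent samples. Braverman, Garg and Zamir [10] found a threshold at exponent $1/3$ for detecting the bias of a coin with a branching program. The area and energy in Section IV are localized relatives of the two quantities in [9]. The counters and run detectors in Section V are standard in finite-memory testing [11], [12].

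We do not claim the terms $S$ and $\sqrt\beta$, or the acyclic case $r=0$, as new. Our contribution is the law between these extremes.

(1) We bound the error using only the packing and nesting of cycles, with no mixing assumption. For bounded $\nu,r$ and $\beta=S^2$, both earlier general methods give $\beta^3/\epsilon^2$ observations. The correct order is $\beta^{7/3}\log^{4r/3}(\beta)/\epsilon^2$.

(2) We prove a matching lower bound at every sample size, for both value estimation and policy learning.

## II. PRELIMINARIES

**Notations:** An unmarked norm is the maximum norm. The letters $c,C$ denote positive constants that depend only on $r$ and may change between lines. For a closed interval $I$ of length $|I|$, the interval $kI$ has the same center and length $k|I|$. The second derivative of a continuous piecewise linear function is understood as a signed measure.

We consider a finite MDP $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ with $|\mathcal S|\le S$, rewards in $[0,1]$, and $\beta=1/(1-\gamma)$. We write $z=(s,a)$. The value of a stationary deterministic policy is $V^\pi$, and the optimal values are $V^*,Q^*$.

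The graph of a policy $\pi$ has an edge $s\to s'$ when $s'\ne s$ and $P(s'|s,\pi(s))>0$. Thus self-loops are ignored. A *component* means a strongly connected component.

Fix an integer $\nu\ge1$. A graph has *depth at most* $0$ if it has no directed cycle. For $r\ge1$, it has *depth at most* $r$ if no component contains $\nu+1$ vertex-disjoint subgraphs that each fail to have depth at most $r-1$.

This property passes to subgraphs, and it holds if and only if it holds for every component. Consequently, a graph has depth at most $r$ whenever deleting at most $\nu$ vertices from each component leaves depth at most $r-1$. Three cases are useful.

- Depth at most $1$ means that no component has more than $\nu$ disjoint cycles. This holds, in particular, if some $\nu$ vertices meet every cycle.
- Graphs of cycle rank at most $r$ [13] have depth at most $r$ with $\nu=1$.
- Every graph has depth at most $1$ with $\nu=S$.

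## III. PROBLEM FORMULATION

The first two assumptions express the model of [1]. The third introduces the graph parameters.

**Assumption III.1.** A known family of kernels $f_z^{s'}(\boldsymbol\mu)$ is indexed by a compact set $\Theta\subset\mathbb R^m$. The true kernel is $P=f(\boldsymbol\mu^*)$ for an unknown $\boldsymbol\mu^*\in\Theta$, and

$$|f_z^{s'}(\boldsymbol\mu_1)-f_z^{s'}(\boldsymbol\mu_2)|\le L\,P(s'|z)\,\|\boldsymbol\mu_1-\boldsymbol\mu_2\|_2\qquad(\boldsymbol\mu_1,\boldsymbol\mu_2\in\Theta).$$

**Assumption III.2.** The sampled transitions supply $n$ observations of each coordinate $i$. Given the earlier observations of that coordinate, each has mean $\mu_i^*$ and variance at most $\sigma_i^2$. Put $\sigma_{\boldsymbol\mu}=\sum_i\sigma_i$.

**Assumption III.3.** The graph of every stationary deterministic policy has depth at most $r$, for the given $\nu$.

Let $\hat{\boldsymbol\mu}$ be a point of $\Theta$ nearest to the vector of sample means. Projection at most doubles the error, so

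$$\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu^*\|_2\le2\sigma_{\boldsymbol\mu}/\sqrt n.\tag{1}$$

The learned MDP has kernel $\hat P=f(\hat{\boldsymbol\mu})$, optimal Q function $\hat Q^*$, and optimal policy $\hat\pi$. Throughout,

$$\kappa_0=(\nu^{2r}S)^{1/3},\qquad\lambda=\log(e+\beta/\kappa_0^2),\qquad\kappa=\min\{S,\sqrt\beta,\kappa_0\lambda^{2r/3}\}.\tag{2}$$

## IV. EVALUATION ERROR ANALYSIS VIA THE CYCLE STRUCTURE

The error is controlled by the expected variation of the value along a trajectory. To bound this variation, we place the states on the real line according to their values. Subgraphs occupying disjoint intervals are vertex-disjoint, so cutting the line at $\nu$ points lowers the depth of a component.

Fix a policy $\pi$, an initial state $s_0$, and a kernel with the same support as $P$. From state $s$, follow the kernel with probability $\gamma$. Otherwise stop, at a success state with probability $R(s,\pi(s))$ and at a failure state with the remaining probability.

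Let $v(s)$ be the probability of success from $s$. It equals the discounted value divided by $\beta$, and $v(s_t)$ is a martingale in $[0,1]$. Let $d(s)$ be the expected number of visits to $s$, so that $\sum_{s\in\mathcal S}d(s)=\beta$. With $s'$ denoting the successor of $s$ in this stopped chain, define

$$w_s(x)=d(s)\big(\mathbb E|v(s')-x|-|v(s)-x|\big),$$

$$c_s=w_s(v(s))=d(s)\,\mathbb E|v(s')-v(s)|.$$

Each $w_s$ is nonnegative by Jensen's inequality. It is piecewise linear, $2d(s)$-Lipschitz, and zero outside $[0,1]$.

For $\mathcal B\subseteq\mathcal S$, put $W_{\mathcal B}=\sum_{s\in\mathcal B}w_s$ and $\mathcal B[I]=\{s\in\mathcal B:v(s)\in I\}$. We use two measures on the line.

- For each $t\in\mathcal B$, the measure $\omega_{\mathcal B}$ places at $v(t)$ twice the expected number of entries into $\mathcal B$ at $t$. Starting at $t$ counts as an entry.
- For each $t\notin\mathcal B$, the measure $\omega^{\rm out}_{\mathcal B}$ places at $v(t)$ twice the expected number of moves from $\mathcal B$ to $t$.

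The second derivative of $x\mapsto|y-x|$ is $2\delta_y$, and every visit to $\mathcal B$ is either an entry or the result of a move within $\mathcal B$. Therefore

$$W_{\mathcal B}''=\omega^{\rm out}_{\mathcal B}-\omega_{\mathcal B}.\tag{3}$$

Define the local area and energy by

$$\mathsf A(\mathcal B,I)=\int_IW_{\mathcal B},\qquad
\mathsf E(\mathcal B,I)=\frac{\max_IW_{\mathcal B}^2}{|I|}+\int_I(W_{\mathcal B}')^2+\int_IW_{\mathcal B}\,d\omega_{\mathcal B},$$

and put $\Phi=\sqrt{\mathsf A\mathsf E}$. The bound $\min_IW_{\mathcal B}\le\mathsf A/|I|$ and the Cauchy–Schwarz inequality give

$$\max_IW_{\mathcal B}^{3/2}\le\min_IW_{\mathcal B}^{3/2}+\frac32\int_IW_{\mathcal B}^{1/2}|W_{\mathcal B}'|\le3\Phi(\mathcal B,I).\tag{4}$$

Lemma IV.1 shows that splitting into components costs a constant factor, however many components there are. Lemma IV.2 then removes one level of depth at a time.

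**Lemma IV.1.** *Let $\mathcal C_1,\dots,\mathcal C_k$ be the components of the graph induced on $\mathcal B[5I]$. Then*

$$\sum_{j=1}^k\mathsf A(\mathcal C_j,I)\le\mathsf A(\mathcal B,5I),\qquad\sum_{j=1}^k\Phi(\mathcal C_j,I)\le C\,\Phi(\mathcal B,5I).$$

*Proof.* The first inequality is immediate. By Cauchy–Schwarz, the second follows once we show that $\sum_j\mathsf E(\mathcal C_j,I)\le C\mathsf E$, where $\mathsf E=\mathsf E(\mathcal B,5I)$.

Number the components so that edges between them increase the index, and let $\mathcal C_0=\mathcal B\setminus\mathcal B[5I]$. Write

$$W_j=W_{\mathcal C_j},\quad U_j=\sum_{i=0}^jW_i,\quad W=W_{\mathcal B},\quad\omega=\omega_{\mathcal B},\quad h=\max_{5I}W,\quad\ell=|I|.$$

An entry into $\mathcal C_0\cup\dots\cup\mathcal C_j$ at a state valued in $5I$ is also an entry into $\mathcal B$. An entry into $\mathcal C_{j+1}$ is either an entry into $\mathcal B$ or an exit from that union. Taking $\mathcal C_{k+1}=\emptyset$, we obtain from (3)

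$$U_j''+\omega\ \ge\ \omega_{\mathcal C_{j+1}}\ \ge\ 0\quad\text{on }5I,\qquad0\le j\le k.\tag{5}$$

We claim that, at every $x\in3I$ other than a breakpoint,

$$|U_j'(x)|\le h/\ell+\omega\{y\in5I:W(y)\ge U_j(x)\}.\tag{6}$$

Suppose that $U_j'(x)>h/\ell$, and let $x_1>x$ be the first point whose right slope is at most $h/\ell$. Since $0\le U_j\le h$ on $5I$, we have $x_1<x+\ell$. By (5), the total drop in slope is at most $\omega((x,x_1])$. On this interval $W\ge U_j\ge U_j(x)$, which proves (6). For a slope below $-h/\ell$, argue to the left. The remaining slopes satisfy (6) trivially.

For every $t\ge0$ we have $\sum_jW_j(x)\mathbf 1\{U_j(x)\le t\}\le t$. Multiplying (6) by $W_j(x)$ and summing therefore gives

$$\sum_{j=0}^kW_j(x)|U_j'(x)|\le h^2/\ell+\int_{5I}W\,d\omega\le5\mathsf E.\tag{7}$$

Let $\chi$ equal $1$ on $I$, vanish outside $3I$, and be linear in between. Set

$$X=\sum_{j=0}^k\int\chi^2(W_j')^2,\qquad Y=\sum_{j=0}^k\int\chi^2W_j\,d(U_j''+\omega).$$

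By (5), $Y\ge0$. Integrate by parts in $Y$, and use (7) together with the identity $2\sum_jW_j'U_j'=(W')^2+\sum_j(W_j')^2$. This gives

$$Y+\frac X2\le\int\chi^2W\,d\omega+2\int|\chi'|\sum_jW_j|U_j'|\le21\mathsf E.\tag{8}$$

Thus the derivative terms in the energies sum to at most $42\mathsf E$.

For the entry terms, (5) gives $\omega_{\mathcal C_j}\le(U_j''+\omega)-W_j''$ on $5I$ when $j\ge1$. For $j=0$, the right side equals $\omega\ge0$. Another integration by parts yields

$$\sum_{j=1}^k\int_IW_j\,d\omega_{\mathcal C_j}\le Y+X+2\sum_{j=0}^k\int\chi\chi'W_jW_j'\le Y+2X+2h^2/\ell.$$

Finally, for a fixed $x_0\in I$ we have $\max_IW_j^2\le2W_j(x_0)^2+2\ell\int_I(W_j')^2$. The maximum terms therefore sum to at most $2h^2/\ell+2X$. The conclusion follows from (8) and $h^2/\ell\le5\mathsf E$. ∎

**Lemma IV.2.** *Suppose that the graph induced on $\mathcal B[5I]$ has depth at most $r$, and let $J\ge1$ be an integer. There are numbers $x_s,y_s\ge0$, for $s\in\mathcal B[I]$, such that $c_s\le x_s^{2/3}+\sqrt{d(s)y_s}$ and*

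$$\sum_sx_s\le C(\nu J)^r\,\Phi(\mathcal B,5I),\qquad\sum_sy_s\le C2^{-J}\mathsf A(\mathcal B,5I).$$

*Proof.* We use induction on $r$. If $r=0$, the components are single states. Take $x_s=c_s^{3/2}$ and $y_s=0$, and apply (4) and Lemma IV.1.

Let $r\ge1$ and fix a component $\mathcal C$ of $\mathcal B[5I]$. Abbreviate $\mathsf A=\mathsf A(\mathcal C,I)$, $\Phi=\Phi(\mathcal C,I)$ and $h=\max_IW_{\mathcal C}$. By Lemma IV.1, it suffices to obtain

$$\sum_{s\in\mathcal C[I]}x_s\le C(\nu J)^r\Phi,\qquad\sum_{s\in\mathcal C[I]}y_s\le C2^{-J}\mathsf A.\tag{9}$$

We may assume $h>0$, since otherwise all the relevant $c_s$ vanish.

*Cut points.* To each subgraph of $\mathcal C$ that fails to have depth at most $r-1$, assign the interval between its smallest and largest values. No $\nu+1$ of these intervals are pairwise disjoint. Repeatedly select the leftmost right endpoint and discard the intervals containing it. This produces at most $\nu$ points that meet all the intervals.

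Let $Z$ consist of those points that lie in $I$, together with the endpoints of $I$. Then $|Z|\le3\nu$, and $\mathcal C[K]$ has depth at most $r-1$ for every interval $K\subseteq I\setminus Z$. Define

$$\ell_j=\frac{2^j\mathsf A}{|Z|h},\qquad\mathcal N=\{x\in I:\operatorname{dist}(x,Z)\le4\ell_{-J}\}.$$

*States valued in $\mathcal N$.* Let $z_s\in Z$ be nearest to $v(s)$. The Lipschitz bound on $w_s$ gives

$$c_s^2\le w_s(z_s)^2+4d(s)\int_{\mathcal N}w_s.$$

Take $x_s=w_s(z_s)^{3/2}$ and $y_s=4\int_{\mathcal N}w_s$. These $x_s$ sum to at most $|Z|h^{3/2}\le9\nu\Phi$, by (4). Since $\mathcal N$ has length at most $8|Z|\ell_{-J}$, these $y_s$ sum to at most $32\cdot2^{-J}\mathsf A$.

*The remaining states.* Each satisfies $4\ell_j<\operatorname{dist}(v(s),Z)\le8\ell_j$ for one $j\ge-J$. Choose a grid interval $K=[i\ell_j,(i+1)\ell_j]$, with $i\in\mathbb Z$, containing $v(s)$. Let $\mathcal K$ be the set of chosen intervals.

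Every point of $5K$ is at distance between $\ell_j$ and $11\ell_j$ from $Z$. Hence $5K\subseteq I\setminus Z$, and at most $C|Z|$ members of $\mathcal K$ have any given length. Moreover, each point belongs to at most $C$ of the intervals $5K$.

Write $\mathsf A_K=\mathsf A(\mathcal C,5K)$, and let $e_K$ be the sum of the two integrals in $\mathsf E(\mathcal C,5K)$. Then

$$\Phi(\mathcal C,5K)\le h\sqrt{\mathsf A_K/|K|}+\sqrt{\mathsf A_Ke_K}.$$

Bounded overlap gives $\sum_K\mathsf A_K\le C\mathsf A$ and, with Cauchy–Schwarz, $\sum_K\sqrt{\mathsf A_Ke_K}\le C\Phi$. At a single scale, we may use either $\mathsf A_K\le5h\ell_j$ or Cauchy–Schwarz to get

$$\sum_{|K|=\ell_j}h\sqrt{\mathsf A_K/\ell_j}\le Ch\min\Big\{|Z|\sqrt h,\sqrt{|Z|\mathsf A/\ell_j}\Big\}=C|Z|h^{3/2}\min\{1,2^{-j/2}\}.$$

Summing over $j\ge-J$ and using (4), we conclude that

$$\sum_{K\in\mathcal K}\Phi(\mathcal C,5K)\le C\nu J\Phi.$$

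Apply the induction hypothesis to each pair $(\mathcal C,K)$, and give each remaining state the numbers from its chosen interval. The last display and $\sum_K\mathsf A_K\le C\mathsf A$ prove (9). ∎

**Lemma IV.3.** *Under Assumption III.3, $\sum_{s\in\mathcal S}c_s\le C\kappa$.*

*Proof.* By telescoping, $W_{\mathcal S}(x)=\mathbb E|v(s_\infty)-x|-|v(s_0)-x|$. This is a tent on $[0,1]$ of height $2v(s_0)(1-v(s_0))\le1/2$. Thus $c_s\le1/2$, and $\sum_sc_s\le S/2$.

Orthogonality of martingale increments gives $\sum_sd(s)\mathbb E(v(s')-v(s))^2\le1/4$. By Cauchy–Schwarz, $\sum_sc_s\le\sqrt\beta/2$.

Now take $I=[0,1]$. Since $\omega_{\mathcal S}=2\delta_{v(s_0)}$, both integrals in $\mathsf E(\mathcal S,5I)$ are at most $1$. Also $\mathsf A(\mathcal S,5I)\le1/4$, so $\Phi(\mathcal S,5I)\le1$. Lemma IV.2 and Hölder's inequality give

$$\sum_sc_s\le S^{1/3}\Big(\sum_sx_s\Big)^{2/3}+\Big(\beta\sum_sy_s\Big)^{1/2}\le C\kappa_0J^{2r/3}+C\sqrt{2^{-J}\beta}.$$

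The choice $J=\lceil\log_2(e+\beta/\kappa_0^2)\rceil$ gives the third term in (2). ∎

**Theorem IV.4.** *Under Assumptions III.1–III.3,*

$$\mathbb E\big[\|Q^*-\hat Q^*\|+\|V^*-V^{\hat\pi}\|\big]\le C\beta\min\Big\{1,\frac{\kappa L\sigma_{\boldsymbol\mu}}{\sqrt n}\Big\}.$$

*Proof.* Put $\eta=L\|\hat{\boldsymbol\mu}-\boldsymbol\mu^*\|_2$. Both errors are at most $\beta$. By (1), it remains to bound them by $C\beta\kappa\eta$. Since $\kappa\ge1$, we may assume $\eta\le1/2$.

For $u\in[0,1]$, the kernel $P_u=P+u(\hat P-P)$ has the same support as $P$ and satisfies $|\hat P-P|\le2\eta P_u$ entrywise. Fix $\pi$ and $s_0$, and form $v,d,c_s$ under $P_u$. Differentiating the Bellman equation, and using that rows of $\hat P-P$ sum to zero, gives

$$\frac{\partial v(s_0)}{\partial u}=\gamma\sum_sd(s)\sum_{t\in\mathcal S}(\hat P-P)(t|s,\pi(s))\,\big(v(t)-v(s)\big).$$

Its absolute value is at most $2\eta\sum_sc_s\le C\kappa\eta$. Integrating over $u$ shows that the true and learned values of every policy differ by at most $C\beta\kappa\eta$. The same bound holds for the optimal values, and twice this bound holds for $\|V^*-V^{\hat\pi}\|$. Passing to Q functions adds at most $\|(\hat P-P)V^*\|\le\beta\eta$. ∎

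## V. AN EXAMPLE THAT ATTAINS THE BOUND

The example amplifies the bias of one coin. We say that a coin has *strength* $x$ if it shows heads with probability $(1+\tanh x)/2$, so that its odds are $e^{2x}$.

A *gadget* is a finite chain that tosses the coin once per step and eventually leaves through a heads exit or a tails exit. It may also use known randomness. Its *size* is the number of states other than the exits. We use three gadgets.

**Walk$_q$.** Start at $0$, move up on heads and down on tails, and exit at $\pm q$. The size is $2q-1$. By the gambler's ruin formulas, the output has strength $qx$. The expected duration is $q\tanh(qx)/\tanh x\le q^2$, with the limiting value $q^2$ at $x=0$.

**Run$_J$.** Start at a hub and record a run of identical tosses. Return to the hub when the run is broken, and exit with its sign when it reaches length $J$. The size is $2J-1$, and the output has strength $Jx$. Each attempt succeeds with probability at least $2^{1-J}$, so the expected duration is at most $J2^{J-1}\le4^{J-1}$.

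**Vote$_g$.** Follow Walk$_g$ while storing the elapsed time in the state. If no exit is reached in $2g^2$ tosses, choose an exit by a fair coin. This gadget is acyclic and has size at most $4g^3$.

By Markov's inequality, the walk in Vote$_g$ finishes in time with probability at least $1/2$. Reflecting paths shows that its odds on this event are $e^{2gx}$. For $x\ge0$, the output therefore has strength at least $\frac12\tanh(gx)$.

To *compose* two gadgets, replace each state of the outer one by a private copy of the inner one, whose output serves as that state's toss. Sizes multiply and strength maps compose. The bounds on expected duration multiply by Wald's identity.

**Lemma V.1.** *Let $S\ge8\cdot4^r$ and $\beta\ge40$. There are a number $G\ge\max\{1,c\kappa\}$ and a gadget with the following properties.*

1. *Its size is at most $S-4$, and its depth is at most $r$.*
2. *For every input coin, its expected duration is at most $\beta/20$.*
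3. *If the input shows heads with probability $(1+\theta)/2$, the output shows heads with probability $1/2$ at $\theta=0$, and with probability at least $0.61$ at $\theta=1/(2G)$.*

*Proof.* A *layer* is Walk$_q$ composed with the inner gadget Run$_J$. Every cycle of a layer passes through one of its $2q-1$ hubs. Compose $r$ layers, place Vote$_g$ innermost, and put $G=(qJ)^rg$.

Delete the start states of the copies that replace the outermost hubs. Every remaining cycle then lies within one copy of the gadget with $r-1$ layers. By induction, the depth is at most $r$ if $2q-1\le\nu$.

A fair input gives a fair output by symmetry. At $\theta=1/(2G)$ the input strength is at least $\theta$, so the output strength is at least

$$\tfrac12(qJ)^r\tanh(g\theta)\ge\tfrac12\tanh(G\theta)=\tfrac12\tanh\tfrac12>0.23.$$

This proves property 3.

Put $\bar S=S/(8\cdot4^r)$ and $B=\sqrt{\beta/40}$, both at least $1$. The size is at most $4^{r+1}(qJ)^rg^3$, and the expected duration is at most $2g^2(q2^{J-1})^{2r}$. Properties 1 and 2 therefore follow from

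$$q\le(\nu+1)/2,\qquad(qJ)^rg^3\le\bar S,\qquad(q2^{J-1})^rg\le B.\tag{10}$$

It suffices to find real $q,J,g\ge1$ satisfying (10) with $G\ge c\kappa$. Rounding down preserves (10) and loses at most a factor $2^{2r+1}$ in $G$.

If $r=0$, take $q=J=1$ and $g=\min\{\bar S^{1/3},B\}$. If $r\ge1$, take

$$q=\min\{(\nu+1)/2,\ \bar S^{1/r},\ B^{1/r}\}.$$

When either of the last two terms attains this minimum, $J=g=1$ gives $G=\min\{\bar S,B\}\ge c\kappa$. Otherwise put $\bar\kappa=(q^{2r}\bar S)^{1/3}$, so that $c\kappa_0\le\bar\kappa\le\kappa_0$.

If $B\le\bar\kappa$, take $J=1$ and $g=B/q^r$. Then (10) holds and $G=B$. If $B>\bar\kappa$, take

$$J=\min\Big\{\frac{\bar S^{1/r}}q,\ 1+\frac1r\log_2\frac B{\bar\kappa}\Big\},\qquad g=\Big(\frac{\bar S}{(qJ)^r}\Big)^{1/3}.$$

Now (10) holds because $q^rg\le\bar\kappa$ and $2^{r(J-1)}\le B/\bar\kappa$. Since $\lambda\le\log(e+40B^2/\bar\kappa^2)$, we obtain

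$$G=\bar\kappa J^{2r/3}\ge c\min\{S,\kappa_0\lambda^{2r/3}\}\ge c\kappa.\qquad∎$$

**Theorem V.2.** *Let $r\ge0$, $\nu\ge1$, $S\ge8\cdot4^r$, $\beta\ge40$, $L\sigma\ge2$ and $n\ge1$. There is a family satisfying Assumptions III.1–III.3, with one parameter, two actions and $\sigma_{\boldsymbol\mu}=\sigma$, such that every estimator $\tilde Q$ satisfies*

$$\sup_{\mu^*\in\Theta}\ \Pr\Big(\|\tilde Q-Q^*\|\ge c\beta\min\Big\{1,\frac{\kappa L\sigma}{\sqrt n}\Big\}\Big)>\frac14.$$

*The same statement holds for $\|V^*-V^{\tilde\pi}\|$ and every rule that selects a policy $\tilde\pi$. If $L\sigma=2$, both statements hold even when the learner chooses its $n$ state-action queries adaptively.*

*Proof.* Let $\Theta=[-1/L,1/L]$, and drive the gadget of Lemma V.1 by a coin with heads probability $(1+\theta)/2$, where $\theta=L\mu/2$. Make both exits absorbing. The heads exit pays $1$ per step, and all other rewards are zero.

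Add a probe state that moves to the heads exit with probability $(1+\mu/\sigma)/2$, and otherwise to the tails exit. Recording these outcomes as $\pm\sigma$ gives an unbiased observation with variance at most $\sigma^2$. The data are $n$ transitions from the probe. Both actions have the same effect at all these states.

Each row is a mixture $pK_1+(1-p)K_0$ of known distributions, with $p\in[1/4,3/4]$ and $|dp/d\mu|\le L/4$. Since $|K_1-K_0|\le K_1+K_0\le4P$ entrywise, Assumption III.1 holds for every true parameter.

Let $\tau$ be the duration of the gadget. Its start state has value

$$V(\theta)=\beta\,\mathbb E[\gamma^\tau\mathbf 1\{\text{heads exit}\}].$$

Put $\theta_0=1/(2G)$. Using $1-\gamma^\tau\le\tau/\beta$ and Lemma V.1, we get

$$V(\theta_0)-V(0)\ge\beta(0.61-0.05-0.5)\ge\beta/20.$$

Divide $[0,\theta_0]$ into $\lceil4\theta_0\sqrt n/(L\sigma)\rceil$ equal pieces. Some piece $[\theta_1,\theta_2]$ satisfies

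$$\Delta:=V(\theta_2)-V(\theta_1)\ge c\beta\min\{1,\kappa L\sigma/\sqrt n\}.$$

The two probe probabilities lie in $[1/4,3/4]$ and differ by at most $1/(4\sqrt n)$. Their Kullback–Leibler divergence is thus at most $1/(3n)$. By Pinsker's inequality, the two laws of the data are within total variation distance $1/\sqrt6<1/2$. Every test therefore errs with probability greater than $1/4$ under one of them. A Q estimate with error below $\Delta/2$ identifies the parameter, which proves the first statement.

For policies, add one decision state. One action leads to the start of the gadget. The other leads to the heads exit with the known probability $(V(\theta_1)+V(\theta_2))/(2\beta)$, and otherwise to the tails exit. The better action differs between the two parameters, and the action gap is $\gamma\Delta/2$ under each. A policy losing less than $\gamma\Delta/4$, even a randomized one, therefore identifies the parameter. The four added states lie on no cycle, so the size and depth bounds hold.

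Finally, suppose $L\sigma=2$. The gadget and the probe then use the same coin. Any query can be simulated from one probe transition and known randomness, so adaptive queries supply no additional information. ∎

**Remark V.3.** For $r=1$, at most $\nu$ states meet every cycle of the example. For $\nu=1$, the example has cycle rank at most $r$. The law is therefore also sharp on the smaller classes defined by the feedback vertex number and by the cycle rank.

**Remark V.4.** The kernel of the example is affine in $\mu$. A remark in [1] states that the term involving $L\sigma_{\boldsymbol\mu}$ disappears for linear reconstruction functions. Theorem V.2 shows that this cannot hold for shared parameters in general. With $S,\beta$ fixed and $L\sigma=2\sqrt n$, the error stays of order $\beta$, while the other terms of that bound tend to zero.

**Corollary V.5.** *In the parameter range of Theorem V.2, let $0<\epsilon\le c\beta$. The worst-case number of observations per parameter needed for an $\epsilon$-accurate Q function, or an $\epsilon$-optimal policy, with probability at least $3/4$ is*

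$$n=\Theta\big(\beta^2\kappa^2L^2\sigma_{\boldsymbol\mu}^2/\epsilon^2\big).$$

*In particular, if $\beta\ge S^3$ and $(\nu\log\beta)^r\le S$, then*

$$n=\Theta\Big(\frac{\beta^2L^2\sigma_{\boldsymbol\mu}^2}{\epsilon^2}\,S^{2/3}(\nu\log\beta)^{4r/3}\Big).$$

*The implied constants depend only on $r$.*

*Proof.* Theorem IV.4 with Markov's inequality gives sufficiency, and Theorem V.2 gives necessity. In the stated range $\kappa_0\le S$, so $\beta^{1/3}\le\beta/\kappa_0^2\le\beta$ and $\lambda=\Theta(\log\beta)$. Also $\kappa_0\lambda^{2r/3}\le CS\le C\sqrt\beta$, so the third term in (2) determines $\kappa$ up to a constant. ∎

## VI. APPLICATIONS

We apply the upper bound to variants of the two environments in [1].

### A. Queue with bulk service

Jobs arrive one at a time to a buffer of size $S-1$. The controller may request a bulk service, which empties the buffer when it succeeds. Suppose that the unknown arrival and service probabilities lie in $[1/4,3/4]$, so that $L\sigma_{\boldsymbol\mu}=O(1)$.

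Every cycle passes through the empty state, and hence $\nu=r=1$. For any rewards in $[0,1]$, it suffices to have

$$O\big(\beta^2S^{2/3}\log^{4/3}(e+\beta)/\epsilon^2\big)$$

observations of each rate. Serving jobs individually, by contrast, can create order $S$ disjoint cycles. These are the cycles that the Walk gadget exploits.

### B. Windy gridworld with changing wind

The conclusion of [1] raises the case in which wind strengths change over time. Suppose that a grid with $S_0$ cells passes through $M$ observed wind regimes, at geometrically distributed switching times, and never returns to an earlier regime. Suppose also that the MDP on cell-regime pairs satisfies Assumptions III.1 and III.2.

This MDP has $MS_0$ states, and each component lies within one regime. Taking $r=1$ and $\nu=S_0$ gives

$$\kappa\le S_0M^{1/3}\log^{2/3}(e+\beta).$$

For fixed $L\sigma_{\boldsymbol\mu}$, the resulting sample bound grows as $M^{2/3}$, whereas the bound based on the number of states grows as $M^2$.

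## VII. CONCLUSION

For every fixed depth, we determined the worst-case error of structural estimation as a function of the number of states, the number of disjoint cycles and the horizon. The factor $\beta^2$ in the error bound of [1] can be replaced by $\beta\kappa$, and by nothing of smaller order. Ordinary planning over the learned model achieves this rate.

The result has two limitations. Our constants grow exponentially with $r$, so the bounds do not match when the depth grows with $S$. The lower bound also concerns the worst model in each class, and a particular system, including those in Section VI, may be easier.
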